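# Private Hypothesis Selection with Factor 3 in Nearly-Linear Time at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection we are given $n$ candidate distributions and samples from an unknown distribution $P$. With probability $1-\beta$, we must return a candidate within total variation distance $\alpha\cdot\mathrm{OPT}+\sigma$ of $P$, where $\mathrm{OPT}$ is the distance of the best candidate. Aliakbarpour, Shi, Stevens and Wang gave the first $\varepsilon$-differentially private algorithm with the optimal factor $\alpha=3$ and running time nearly linear in $n$. Writing $L=\log(n/\beta)$, it uses $O(L^3/(\beta^2\sigma^2\varepsilon))$ samples, and its running time grows as $\beta^{-4}$. They asked whether the dependence on $1/\beta$ can be made logarithmic.

We show that it can, given sample and density access to the candidates. Our algorithm is $\varepsilon$-differentially private, has $\alpha=3$, uses $s=O(L\log^3L/(\sigma^2\varepsilon))$ samples, and runs in worst-case time $O(ns)+\tilde O(s/\sigma^2)$. When $\varepsilon$ exceeds roughly $\sqrt{\sigma L}$, it needs only $O(L/\sigma^2)$ samples, which is optimal even without privacy. For any fixed $\alpha>3$, its sample complexity is optimal up to factors polylogarithmic in $\log n$ and $1/\sigma$. A variant with $\alpha=3$ uses $O(L/\varepsilon)$ samples for every fixed $\sigma$, which is optimal in $n$, $\beta$ and $\varepsilon$ jointly.

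## 1 Introduction

Many statistical tasks come down to choosing, from a list of models, one that fits the data. When the data describe people, the choice should reveal little about any one of them. Differential privacy (DP) [DMNS06] is the usual way to make this precise.

We study *hypothesis selection* under this constraint. The input is a list $\mathcal H=\{H_1,\dots,H_n\}$ of distributions and a dataset drawn from an unknown $P$. The output is a member of $\mathcal H$ that is close to $P$. Algorithms are compared by sample complexity, running time and approximation factor.

Without privacy, these three measures are now well understood. The minimum distance estimate has factor 3 and uses logarithmically many samples [DL01, MS08]. No smaller constant is possible with a sample size independent of the domain [BKM19, AACS26]. The first nearly-linear time algorithms with factor 3 ran in time polynomial in the inverse failure probability $1/\beta$ [ABS24, AACS26]. This dependence was recently made logarithmic [Zou26, AACSSZ26].

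With privacy, factor 3 and the optimal sample complexity are attainable in quadratic time [AAK21]. Answering a question of Bun, Kamath, Steinke and Wu [BKSW19], Aliakbarpour, Shi, Stevens and Wang [ASSW25] reached nearly-linear time. Their sample bound is cubic in $\log n$ and quadratic in $1/\beta$, so at $\beta=1/n$ it exceeds $n^2$. This leaves the question: *can a private algorithm with factor 3 run in nearly-linear time with a sample size logarithmic in both $n$ and $1/\beta$?* We answer it affirmatively.

**Applications.** Hypothesis selection is often run on a cover of a parametric family. There $\log n$ is roughly the number of parameters, so replacing $\log^3n$ by $\log n$ turns a cubic dependence on the dimension into a linear one. A small $\beta$ is needed whenever selection is called many times inside a larger algorithm.

### 1.1 Problem setup

We identify distributions on the domain $\mathcal X$ with their densities with respect to a common measure. Let $\mathrm{OPT}=\min_i d_{\mathrm{TV}}(H_i,P)$. An algorithm may do each of the following in unit time:

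1. draw a sample from $P$;
2. draw a sample from any $H_i$;
3. evaluate $H_i(x)$.

Real arithmetic, elementary functions and uniform random draws also have unit cost. Only samples from $P$ are private, and only they count toward the sample complexity.

**Definition 1.** Let $\varepsilon,\beta,\sigma\in(0,1)$. An *$(\alpha,\varepsilon,\beta,\sigma)$-proper learner* is an $\varepsilon$-DP algorithm that, for every $\mathcal H$ and $P$, outputs $\hat H\in\mathcal H$ satisfying $d_{\mathrm{TV}}(\hat H,P)\le\alpha\cdot\mathrm{OPT}+\sigma$ with probability at least $1-\beta$.

**Remark.** This is the access model of [AACS26, Zou26, AACSSZ26]. The model of [ASSW25] instead offers density comparisons and the masses of the Scheffé sets $\{H_i<H_j\}$; the authors suggest obtaining those masses by sampling from the hypotheses or integrating their densities. We need no Scheffé masses, but we do use numerical density values, and we make no claim about their model.

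### 1.2 Our results

In asymptotic bounds, $\log x$ means $\max\{1,\ln x\}$. Throughout,
$$L=\log(n/\beta),\qquad \lambda=\log\big((\log n)/\sigma\big).$$

**Theorem 1** (Summary of Theorem 2). *For all $\varepsilon,\beta,\sigma\in(0,1)$ there are $(\alpha,\varepsilon,\beta,\sigma)$-proper learners with the guarantees in the last three rows of the table. Their running times are worst-case.*

| Result | $\alpha$ | Samples $s$, up to constants | Time, up to constants |
|---|---|---|---|
| [AAK21] | $3$ | $\frac{L}{\sigma^2}+\frac{L}{\sigma\varepsilon}$ | $n^2s$ |
| [ASSW25] | $3$ | $\frac{L^3}{\beta^2\sigma^2\varepsilon}$ | $\frac{nL^5}{\beta^4\sigma^3\varepsilon}$ |
| This work | $3$ | $\min\Big\{\frac{L\log^3L}{\sigma^2\varepsilon},\ \frac{L}{\sigma^2}+\frac{L^{3/2}\lambda^{1/2}}{\sigma^{3/2}\varepsilon}\Big\}$ | $(n+\lambda^4/\sigma^2)\,s$ |
| This work | $3+\zeta$, $\ \zeta\in(0,1]$ | $\frac{L}{\sigma^2}+\frac{\lambda^3L}{\zeta^2\sigma\varepsilon}$ | $(n+\lambda^4/\sigma^2)\,s$ |
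| This work | $3$ | $\frac{L}{\sigma^7\varepsilon}$ | $n\cdot\mathrm{poly}(s)$ |

In the precise bounds of Theorem 2(a), both the sample complexity and the running time grow at most linearly in $\log(1/\beta)$. In our access model, this settles the second open direction of [ASSW25].

Their first open direction asks for the optimal sample complexity $O(L/\sigma^2+L/(\sigma\varepsilon))$ in nearly-linear time. With $\alpha=3$ we attain it in two regimes.

- If $\varepsilon\ge\sqrt{\sigma L\lambda}$, our first bound is $O(L/\sigma^2)$. This many samples are necessary even without privacy; see [KST26, §1.1].
- If $\sigma$ is fixed, our last bound is $O(L/\varepsilon)$. This is necessary for $n\ge2$ and $\beta\le1/4$: if the hypotheses are $n$ distinct point masses, group privacy forces $(n-1)(1-\beta)e^{-\varepsilon s}\le\beta$.

**Open directions.** We do not obtain the optimal sample complexity for $\alpha=3$ in every regime. For small $\varepsilon$ and $\sigma$, the privacy term is too large by a factor of about $\min\{1/\sigma,\sqrt{L/\sigma}\}$. We also do not know whether density comparisons can replace density evaluations.

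### 1.3 Related work

Most algorithms for hypothesis selection compare pairs of hypotheses on their Scheffé sets. Tournaments [DK14, AJOS14] are fast but have factors larger than 3. Minimum distance methods [DL01, MS08, ABS24, AACS26] have factor 3. The private algorithms of [BKSW19, AAK21, ASSW25] are also built on pairwise comparisons.

A second approach, due to Bousquet, Kane and Moran [BKM19], constructs an intermediate object that is about as close to each hypothesis as $P$ is. Zou [Zou26], Aamand et al. [AACSSZ26], and Kale, Shaeiri and Talwar [KST26] made this efficient, using multiplicative weights and pointwise weighted quantiles. These non-private algorithms are the closest to ours. We take from them the use of unnormalized proxies and multiplicative weights over the hypotheses, and from the first two the final choice of a hypothesis near the proxies. Their proxies depend on the whole weight vector through $\Theta(L/\sigma^2)$ rounds, which makes them expensive to privatize. For example, subsample-and-aggregate with $L/\varepsilon$ blocks would cost $L\log n/(\sigma^2\varepsilon)$ samples.

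We also use the following known ideas.

- Releasing only samples from multiplicative weights appears in private query release [GGHRW14].
- Letting the weights see the current round is the "be the leader" device [KV05].
- Our hyperbolic update is a standard form of exponentiated gradient [KW97, GHS20].
- Mixing with a uniform output to obtain pure DP is folklore [HC22].
- Section 7 uses the private greedy cover of [GLMRT10], with the subsampling argument of [GKKMS24].
- Section 8 adapts a case distinction from fast tournaments [DK14, AJOS14]: either many hypotheses resemble the best one, or the best one can be isolated.

## 2 Preliminaries

### 2.1 Notation and basic concepts

Write $\|F\|=\int|F|$ and $z_+=\max\{z,0\}$. Fix an optimal hypothesis $H_*=H_{i^*}$, and let
$$d=\|H_*-P\|=2\,\mathrm{OPT}.$$

**Proxies.** A *proxy* is any integrable function $F:\mathcal X\to\mathbb R$. If $\hat H$ is the hypothesis nearest to $F$, then $\|\hat H-P\|\le\|H_*-F\|+\|F-P\|$. Our aim is to bring this sum down to about $3d$.

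**Envelopes.** An *envelope* is a function $M=C\sum_{j\in J}H_j$, where $C$ is a positive integer and $J$ is a list of indices. We set $B=C|J|+1$ and
$$\mathrm{leak}(M)=\int\big(\min\{P,H_*\}-M\big)_+ .$$
In our constructions, $C$ and the length $|J|$ do not depend on the data.

**Sketches.** Let $Q\in\mathcal H$, and let $F$ be a proxy with $|F|\le3(M+Q)$. To form a *sketch of $F$ of size $b$*, draw $3Bb$ points from the mixture $(M+Q)/B$ and keep each point $y$ with probability $|F(y)|/(3M(y)+3Q(y))$. For $f:\mathcal X\to[-1,1]$, define
$$\hat F[f]=\frac1b\sum_{y\text{ kept}}\operatorname{sign}(F(y))\,f(y).$$

**Lemma 1.** *For $|u|\le1$,*
$$\mathbb E\exp\Big(ub\big(\hat F[f]-\textstyle\int fF\big)\Big)\le\exp(u^2b\|F\|).$$
*The same bound holds with $F=P$ for the empirical mean of $f$ on $b$ samples from $P$. The number $Y$ of kept points satisfies $\mathbb Ee^Y\le\exp(2b\|F\|)$.*

*Proof.* Each drawn point contributes to the sum a variable $\xi\in[-1,1]$ with $\mathbb E\xi=\int fF/(3B)$ and $\mathbb E\xi^2\le\|F\|/(3B)$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\mathbb Ee^{u\xi}\le\exp(u\mathbb E\xi+u^2\mathbb E\xi^2)$. Multiply over the $3Bb$ points. The empirical mean is handled in the same way. Finally, $Y$ is binomial with mean $b\|F\|$, and $e-1\le2$. ∎

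### 2.2 Background: differential privacy

Two datasets are *neighbors* if they differ in one entry. An algorithm is *$\varepsilon$-DP* if the probability of every output event changes by a factor of at most $e^\varepsilon$ between neighbors. It is *$\rho$-zCDP* if, for every $a>1$, the Rényi divergence of order $a$ between its output laws on neighbors is at most $a\rho$.

**Fact 1** ([DMNS06, BS16]). *Both notions are preserved by post-processing, and their parameters add under adaptive composition. Every $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP.*

**Fact 2** (Exponential mechanism [MT07]). *Suppose each of $n$ scores changes by at most $\Delta$ between neighbors. Choosing an index with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/(2\Delta))$ is $\varepsilon$-DP. With probability at least $1-\beta$, the chosen score is within $(2\Delta/\varepsilon)\ln(n/\beta)$ of the maximum.*

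**Fact 3** (Disjoint blocks). *Suppose procedures run in sequence on fixed disjoint blocks of the dataset, and each is $\varepsilon$-DP for every value of the earlier outputs. Then the sequence is $\varepsilon$-DP.*

Fact 3 holds because changing one entry affects the conditional law of only one output.

## 3 Private Hypothesis Selection Algorithm

### 3.1 Overview of our algorithm

The main procedure, REFINE, is a game with $T$ rounds. In each round, the current proxy defines one test per hypothesis. We privately release the index of a test on which the proxy disagrees with $P$. Every point of the domain then moves its proxy value in the direction of that test. The proxy is a function of the released indices, so those indices are all that we pay for in privacy. We therefore want $T$ to be small. Three ideas achieve this.

**Few rounds with large batches.** Each round uses a fresh batch of samples and updates the weights *before* drawing an index. The resulting error depends on the total sample size rather than on $T$. It is small with probability $1-\beta$ even if $T$ is far below $\log(n/\beta)$.

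**A small envelope.** At each point, the proxy must find the right order of magnitude. A search over the full range of the hypotheses would put a factor $\log n$ into $T$. We first learn an envelope with small leak and truncate every hypothesis to it. This replaces $\log n$ by $\log(B/\sigma)$.

**Slack in the factor 3.** With step size $\gamma$, the game needs about $1/\gamma^2$ rounds. It loses $O(\gamma)$ times the error of its starting point, which a warm start reduces to $O(\gamma(d+\sigma))$. This suggests taking $\gamma\approx\sigma$. However, densities are nonnegative, and so the triangle inequalities behind the factor 3 cannot all be tight. With suitable tests, we replace $3d$ by $(3-2\theta/3)d+\theta^2$, for any $\theta\in[0,1]$. Taking $\gamma\approx\theta=\sqrt\sigma$ absorbs the loss and needs only about $1/\sigma$ rounds.

### 3.2 Algorithm

For $\theta\in[0,1]$, $F\in\mathbb R$ and $q\ge0$, define
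$$\psi_\theta(F,q)=\begin{cases}-2-\theta,&F\ge q,\\ 4-\theta-2F/q,&0\le F<q,\\ 4-\theta,&F<0.\end{cases}$$
Then $|\psi_\theta|\le4$. The value is negative if $F\ge q$ and positive otherwise.

**Algorithm 1: SELECT$(\mathcal H,\varepsilon,\beta,\sigma,\zeta)$.** Each call below uses its own block of samples and privacy parameter $\varepsilon$.

1. Compute an envelope $M$ with leak at most $\sigma/800$, with failure probability $\beta/3$ (Theorem 4 or Theorem 5).
2. Set $Q\leftarrow H_1$ and $r^*=\lceil\log_2(2/\sigma)\rceil$.
3. For $r=1,\dots,r^*$, set $Q\leftarrow\text{REFINE}\big(M,Q;\ 0,\ \tfrac1{200},\ \tfrac{2^{-r}}{200},\ \tfrac{\beta}{6}2^{r-r^*}\big)$.
4. Return $\text{REFINE}\big(M,Q;\ \sqrt\sigma,\ \tfrac{\zeta+\sqrt\sigma}{400},\ \tfrac{\sigma}{800},\ \tfrac\beta3\big)$.

**Algorithm 2: REFINE$(M,Q;\theta,\gamma,\tau,\beta)$.** The parameters satisfy $\theta\in[0,1]$ and $0<\tau\le\gamma\le1/200$.

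1. Set
$$w=\frac{\tau(M+Q)}{B},\quad N=1+\frac{\operatorname{arsinh}(B/\tau)}{\gamma},\quad T=\lceil N/\gamma\rceil,\quad \ell=\ln\frac{8n}{\beta},$$
$$\kappa=\min\Big\{\tau,\ \frac{\varepsilon}{8\min\{T,\sqrt{T\ell}\}}\Big\},\quad b=\Big\lceil\frac{\ell}{\kappa\tau T}\Big\rceil,\quad\eta=\kappa b.$$
Let $k_1$ be the zero function on $\mathcal X$, and let $W_0(i)=1$ for all $i$.
2. For $t=1,\dots,T$:
   - Define the proxy $F_t=Q+w\sinh(\gamma k_t)$ and the tests $f_{t,i}=\frac14\psi_\theta(F_t,\min\{H_i,M\})$.
   - Take a fresh batch $D_t$ of $b$ samples from $P$, and a fresh sketch of $F_t$ of size $b$.
   - For all $i$, set $\hat g_t(i)=\frac1b\sum_{x\in D_t}f_{t,i}(x)-\hat F_t[f_{t,i}]$ and $W_t(i)=W_{t-1}(i)e^{\eta\hat g_t(i)}$.
   - Draw $i_t$ with probability proportional to $W_t(i_t)$, and define $k_{t+1}=k_t+f_{t,i_t}$.
3. Let $F=\frac1T\sum_tF_t$, and take a fresh sketch of $F$ of size $bT$. Let $\phi_j=\min\{1,H_j/F\}$ where $F>0$, and $\phi_j=0$ elsewhere. Let $\hat H$ be an $H_j$ that maximizes $\hat F[\phi_j]$.
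4. With probability $\beta/4$, replace $\hat H$ by a uniformly random hypothesis. Return $\hat H$.

If the sketches ever keep more than $40bT$ points in total, we set $\hat H=Q$ and jump to Step 4. We call this the *cutoff*.

All functions are represented implicitly, by the list $i_1,i_2,\dots$. Lemma 4 shows that $|F_t|\le3(M+Q)$ always holds, so the sketches are well defined.

**Theorem 2.** *For all $\varepsilon,\beta,\sigma\in(0,1)$ and $\zeta\in[0,1]$, Algorithm 1 is a $(3+\zeta,\varepsilon,\beta,\sigma)$-proper learner.*

*(a) With the envelope of Theorem 4, it uses*
$$s=O\left(\frac L{\sigma^2}+\frac L{\sigma\varepsilon}\left(\lambda^3+\min\left\{\frac{\lambda}{\zeta^2+\sigma},\ \sqrt{\frac{\lambda L}{\zeta^2+\sigma}}\right\}\right)\right)$$
*samples and runs in time $O((n+\lambda^4/\sigma^2)s)$.*

*(b) With the envelope of Theorem 5, it uses $s=O(L/(\sigma^7\varepsilon))$ samples and runs in time $n\cdot\mathrm{poly}(s)$.*

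**Proof outline.** Section 4 proves privacy. Section 5 proves correctness and the sample bounds. Section 6 bounds the running time. Sections 7 and 8 construct the envelopes.

## 4 Proof of Privacy of Algorithm 1

**Lemma 2.** *REFINE is $\varepsilon$-DP for every $M$ and $Q$. Hence Algorithm 1 is $\varepsilon$-DP.*

*Proof.* Regard the sketch and the index $i_t$ as the output of round $t$. Fix the outputs of the earlier rounds. They determine $F_1,\dots,F_t$ and the corresponding tests, so the law of the new sketch does not depend on the data.

Changing one sample changes each $\ln W_t(i)$ by at most $2\eta/b=2\kappa$. Round $t$ is therefore $4\kappa$-DP. Steps 3 and 4 and the cutoff are post-processing. By Fact 1, REFINE is $4\kappa T$-DP, and it is $\rho$-zCDP with $\rho=8\kappa^2T$.

If $T\le\ell$, then $4\kappa T\le\varepsilon/2$ and we are done. Otherwise $\rho\le\varepsilon^2/(8\ell)$. Let $\pi$ and $\pi'$ be the output laws on two neighbors. For every output $j$ and every $a>1$, the Rényi bound gives
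$$\pi(j)\big(\pi(j)/\pi'(j)\big)^{a-1}\le e^{a(a-1)\rho}.$$
Step 4 ensures that $\pi(j)\ge e^{-\ell}$. Taking $a=1+\sqrt{\ell/\rho}$,
$$\ln\frac{\pi(j)}{\pi'(j)}\le a\rho+\frac{\ell}{a-1}=\rho+2\sqrt{\rho\ell}\le\frac\varepsilon8+\frac\varepsilon{\sqrt2}<\varepsilon .$$

Both envelope procedures are $\varepsilon$-DP, so Fact 3 gives the claim for Algorithm 1. ∎

## 5 Proof of Correctness of Algorithm 1

The main step is the following guarantee for one call to REFINE.

**Theorem 3.** *Suppose $\mathrm{leak}(M)\le\tau$, and let $d_0=\|Q-P\|$. With probability at least $1-\beta$, the output of REFINE satisfies*
$$\|\hat H-P\|\le(3-2\theta/3)\,d+50\gamma d_0+100\tau+\theta^2 .$$

We analyze the run without the cutoff, and then check that the cutoff is not reached. Define the true gains, their average for $i^*$, and the quantity we want to bound:
$$g_t(i)=\int f_{t,i}\,(P-F_t),\qquad \bar g=\frac1T\sum_tg_t(i^*),\qquad X=\frac1T\sum_t\big(\|H_*-F_t\|+\|F_t-P\|\big).$$
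We will use the bounds $\|F\|\le\frac1T\sum_t\|F_t\|\le1+X$, $\ \kappa\le\tau$ and $\ell/(\eta T)\le\tau$.

### 5.1 Key events occur

**Lemma 3.** *With probability at least $1-5\beta/8$, all of the following hold.*

1. *$\bar g\le\frac1T\sum_tg_t(i_t)+7\tau+2\tau X$.*
2. *$|\hat F[\phi_j]-\int\phi_jF|\le\tau(2+X)$ for every $j$.*
3. *The sketches keep at most $4bT(1+X)+\ell$ points in total.*

*Proof.* Let $V_t=1+\|F_t\|$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. Both $V_t$ and $g_t$ are determined by those rounds. The batch and the sketch are conditionally independent, so Lemma 1 gives
$$\mathbb E_t\,e^{\pm\eta(\hat g_t(i)-g_t(i))}\le e^{\eta\kappa V_t}\quad\text{for every }i.\tag{1}$$

Let $Z_t=\sum_iW_t(i)$. Averaging first over $i_t$, which equals $i$ with probability $W_t(i)/Z_t$, we get
$$\mathbb E_t\Big[\frac{Z_t}{Z_{t-1}}e^{-\eta g_t(i_t)}\Big]=\sum_i\frac{W_{t-1}(i)}{Z_{t-1}}\,\mathbb E_t\,e^{\eta(\hat g_t(i)-g_t(i))}\le e^{\eta\kappa V_t}.$$
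Hence $(Z_T/n)\exp(-\eta\sum_tg_t(i_t)-\eta\kappa\sum_tV_t)$ has expectation at most 1. By Markov's inequality, except with probability $e^{-\ell}$,
$$\ln Z_T\le\ln n+\eta\sum_tg_t(i_t)+\eta\kappa\sum_tV_t+\ell .$$
In the same way, (1) with $i=i^*$ shows that, except with probability $e^{-\ell}$,
$$\eta\sum_tg_t(i^*)\le\eta\sum_t\hat g_t(i^*)+\eta\kappa\sum_tV_t+\ell .$$
Now $\eta\sum_t\hat g_t(i^*)=\ln W_T(i^*)\le\ln Z_T$, and $\ln n\le\ell$. Combining the two bounds and dividing by $\eta T$ gives
$$\bar g\le\frac1T\sum_tg_t(i_t)+3\tau+2\tau(2+X),$$
which is item 1.

For item 2, condition on $F$ and apply Lemma 1 with $u=\pm\kappa$ and size $bT$. For each $j$, the error exceeds $\kappa\|F\|+\ell/(\kappa bT)\le\tau(2+X)$ with probability at most $2e^{-\ell}$.

For item 3, apply the last part of Lemma 1 to each sketch in turn. By Markov's inequality, the total exceeds $2b\sum_t\|F_t\|+2bT\|F\|+\ell$ with probability at most $e^{-\ell}$.

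The total failure probability is at most $(2n+3)e^{-\ell}\le5\beta/8$. ∎

### 5.2 The released tests have small gain

**Lemma 4.** *For every sequence $i_1,\dots,i_T$, we have $|F_t|\le3(M+Q)$ for all $t$, and*
$$\frac1T\sum_tg_t(i_t)\le\gamma\,(2d_0+X+\tau).$$

*Proof.* Fix a point $x$ and omit it from the notation. Write $f_t=f_{t,i_t}$, $\ m_t=w\sinh(\gamma k_t)=F_t-Q$, and $a=\operatorname{arsinh}(B/\tau)$.

Suppose $w>0$. If $\gamma k_t>a$, then $m_t>M+Q$, so $F_t>M$ and $f_t<0$. If $\gamma k_t<-a$, then $F_t<0$ and $f_t>0$. Since $|f_t|\le1$, induction gives $|k_t|\le a/\gamma+1=N$. As $\sinh a\ge1$ and $\gamma\le1/200$,
$$|m_t|\le w\sinh(a+\gamma)\le2w\sinh a=2(M+Q).$$
If instead $w=0$, then $M=Q=F_t=0$ and every $f_t$ is negative. In both cases $|F_t|\le3(M+Q)$ and $k_{T+1}(P-Q)\le N|P-Q|$.

Let $\Psi(k)=(w/\gamma)\cosh(\gamma k)$, so that $\Psi'(k_t)=m_t$. By Taylor's theorem and $\cosh z\le1+|\sinh z|$,
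$$\Psi(k_{t+1})-\Psi(k_t)\le f_tm_t+\tfrac12\gamma e^{\gamma}w\cosh(\gamma k_t)\le f_tm_t+\gamma(w+|m_t|).$$
The left sides sum to a nonnegative number, because $\Psi$ is minimized at $k_1=0$. Therefore
$$\sum_tf_t(P-F_t)=k_{T+1}(P-Q)-\sum_tf_tm_t\le N|P-Q|+\gamma\sum_t(w+|m_t|).$$
Integrate over $x$ and divide by $T$. The claim follows from $N/T\le\gamma$, $\ \int w=\tau$ and $\|m_t\|\le\|F_t-P\|+d_0$. ∎

### 5.3 Small gain implies a good proxy

The next inequality is the source of the slack in the factor 3.

**Lemma 5.** *For $p,q\ge0$, $F\in\mathbb R$ and $\theta\in[0,1]$,*
$$(1+\theta)|q-F|+|F-p|\le3|q-p|+\psi_\theta(F,q)(p-F)+\theta(p-q)+\tfrac12\theta^2q .$$

*Proof.* *Case $F\ge q$.* Cancel $\theta(F-q)$ from both sides. It is then enough to show that $(F-q)+|F-p|\le3|q-p|+2(F-p)$. This holds because the left side is at most $2(F-q)+|q-p|$, and $F-q\le F-p+|q-p|$.

*Case $0\le F<q$.* Put $v=1-F/q$, so that $q-F=vq$ and $\psi_\theta=2-\theta+2v$. The claim rearranges to
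$$|F-p|\le\big[vq+3|q-p|+(2+2v)(p-q)\big]+2q(v-\theta/2)^2 .$$
We show that the bracket alone is an upper bound. For $p\ge q$ this is clear, since $|F-p|=vq+(p-q)$. For $p\in[0,q]$, the bracket equals $vq+(1-2v)(q-p)$. This is affine in $p$, and it agrees with the convex function $|F-p|$ at $p=0$ and at $p=q$.

*Case $F<0$.* If $q>0$, compare with the case $F=0$. The left side grows by $(2+\theta)|F|$, and the right side grows by $(4-\theta)|F|$, which is no smaller. If $q=0$, the claim reads $(2+\theta)|F|+p\le(4-\theta)|F|+7p$. ∎

**Lemma 6.** *$(1+\theta/2)X\le(3+\theta/2)d+4\bar g+\theta^2/2+6\,\mathrm{leak}(M)$.*

*Proof.* Let $q=\min\{H_*,M\}$, $\ z=H_*-q$ and $o=(\min\{P,H_*\}-M)_+$. Then, pointwise,
$$|q-P|=|H_*-P|-z+2o.$$
This is trivial where $H_*\le M$. Elsewhere it follows by checking the cases $P\le M$, $\ M<P\le H_*$ and $P>H_*$.

Apply Lemma 5 to $P$, $q$ and $F_t$. Use the identity above, together with $|H_*-F_t|\le|q-F_t|+z$ and $P-q=P-H_*+z$. The total coefficient of $z$ is $(1+\theta)-3+\theta\le0$, so those terms can be dropped. Integrating, with $\int(P-H_*)=0$ and $\int q\le1$, gives
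$$(1+\theta)\|H_*-F_t\|+\|F_t-P\|\le3d+4g_t(i^*)+\theta^2/2+6\,\mathrm{leak}(M).$$
Average over $t$. Since $\|F_t-P\|\le\|H_*-F_t\|+d$, the average of $\|H_*-F_t\|$ is at least $(X-d)/2$. The averaged left side is thus at least $X+\theta(X-d)/2$. ∎

### 5.4 REFINE outputs a valid hypothesis

*Proof of Theorem 3.* With probability at least $1-\beta$, the events of Lemma 3 hold and Step 4 makes no replacement. Assume this.

Lemmas 3 and 4, with $\tau\le\gamma$, give $\bar g\le2\gamma d_0+3\gamma X+8\tau$. Substitute this into Lemma 6. Since $(3+\theta/2)/(1+\theta/2)\le3-2\theta/3$,
$$X\le(3-2\theta/3)d+8\gamma d_0+38\tau+\theta^2/2+12\gamma X.\tag{2}$$
Using $d\le d_0\le2$ and $\gamma\le1/200$, inequality (2) implies $X\le3.3d_0+41\tau+0.54\theta^2<8$. Inserting this into the last term of (2) gives
$$X\le(3-2\theta/3)d+48\gamma d_0+41\tau+\theta^2.\tag{3}$$

Because $X<8$ and $\ell\le bT$, the sketches keep at most $37bT$ points. So the cutoff is not reached.

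For every $j$,
$$\|H_j-F\|=1+\|F\|-2\int\min\{H_j,F_+\}=1+\|F\|-2\int\phi_jF .$$
Each integral $\int\phi_jF$ is estimated to within $10\tau$. Hence $\|\hat H-F\|\le\|H_*-F\|+40\tau$. By convexity of the norm,
$$\|\hat H-P\|\le\|H_*-F\|+\|F-P\|+40\tau\le X+40\tau .$$
Together with (3), this proves the theorem. ∎

### 5.5 Overall correctness

The failure probabilities in Algorithm 1 sum to at most $\beta$. Assume that no call fails. Every call to REFINE has $\sigma/800\le\tau\le\gamma\le1/200$, so Theorem 3 applies to it.

Let $d_r$ be the value of $\|Q-P\|$ after iteration $r$ of Step 3. Then $d_0\le2$ and $d_r\le3d+d_{r-1}/4+2^{-r}$. By induction $d_r\le4d+2^{1-r}$, so $d_{r^*}\le4d+\sigma$. The final call gives
$$\|\hat H-P\|\le\Big(3-\frac{2\sqrt\sigma}3\Big)d+\frac{\zeta+\sqrt\sigma}{8}(4d+\sigma)+\frac\sigma8+\sigma\le(3+\zeta)d+2\sigma .$$
Dividing by 2 yields $d_{\mathrm{TV}}(\hat H,P)\le(3+\zeta)\mathrm{OPT}+\sigma$.

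### 5.6 Sample complexity

One call to REFINE uses
$$bT\le\frac{\ell}{\kappa\tau}+T=O\Big(\frac{\ell}{\tau^2}+\frac{\ell\min\{T,\sqrt{T\ell}\}}{\tau\varepsilon}+T\Big)$$
samples. Both envelopes satisfy $\log(B/\sigma)=O(\lambda)$. Put $T_0=\lambda/(\zeta^2+\sigma)$.

The final call has $T=O(T_0)$ and $\ell=O(L)$. Call $r$ of Step 3 has $T=O(\lambda)=O(T_0)$, $\ \ell=O(L+r^*-r)$ and $1/\tau=O(2^{r-r^*}/\sigma)$. So the first two terms decay geometrically in $r^*-r$, up to a polynomial factor in $r^*-r$. The additive terms $T$ total $O(\lambda/\sigma)=O(L/\sigma^2)$. All calls together therefore use
$$O\Big(\frac L{\sigma^2}+\frac{L}{\sigma\varepsilon}\min\{T_0,\sqrt{T_0L}\}\Big)$$
samples.

The envelope of Theorem 4 adds $O(\lambda^3L/(\sigma\varepsilon))$ samples. That of Theorem 5 adds $O(L/(\sigma^7\varepsilon))$. In the second case $B=\mathrm{poly}(1/\sigma)$, so $\lambda$ may be replaced by $\log(1/\sigma)$ above, and the envelope dominates. This proves the sample bounds of Theorem 2.

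It remains to derive our first row of the table in Theorem 1; the other two are immediate. Take $\zeta=0$. Since $\lambda^5=O(L/\sigma)$, the factor $\lambda^3+\min\{\lambda/\sigma,\sqrt{\lambda L/\sigma}\}$ is always $O(\sqrt{\lambda L/\sigma})$. This gives the second term of the minimum. If $\sigma<L^{-2}$, then $\sqrt{\lambda L/\sigma}=O(1/\sigma)$. Otherwise $\lambda=O(\log L)$, and the factor is $O(\log^3L/\sigma)$. This gives the first term.

## 6 Proof of Time Complexity of Algorithm 1

**Lemma 7.** *Apart from computing the envelope, Algorithm 1 runs in time $O\big(s\,(n+B(|J|+T))\big)$, where $T=O(\log(B/\sigma)/\sigma)$ bounds the number of rounds in any call.*

*Proof.* At a given point $x$, we compute $M(x)$ in time $O(|J|)$. Replaying the released indices then gives the values $k_t(x)$ and $F_t(x)$ in time $O(T)$.

A call draws at most $6BbT$ points for its sketches, and deciding whether to keep one takes time $O(|J|+T)$. All $n$ tests are evaluated only at the $bT$ data points and at the kept points. By the cutoff, there are $O(bT)$ of these. Updating the weights and drawing $i_t$ takes time $O(n)$ per round. Summing over the calls proves the lemma. ∎

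For Theorem 4 we have $B,|J|=O(\lambda^2/\sigma)$, and for Theorem 5 we have $B,|J|=\mathrm{poly}(1/\sigma)$. Adding the time to compute the envelope gives the time bounds of Theorem 2.

## 7 Computing an Envelope

**Theorem 4.** *Let $\omega,\beta\in(0,1/2)$ and $R=\lceil\log_2\log_2(4n/\omega)\rceil$. There is an $\varepsilon$-DP algorithm that outputs an envelope with $C=2$ and $|J|=O(R^2/\omega)$, whose leak is at most $\omega$ with probability at least $1-\beta$. It uses $s'=O\big(R^2\log(n/(\omega\beta))/(\omega\varepsilon)\big)$ samples and time $O((n+R^2/\omega)s')$.*

The algorithm runs a binary search on $\log H_*(x)$, for most points $x$ at once. Each step of the search is a covering problem.

### 7.1 Private covering

**Lemma 8.** *Let $U_1,\dots,U_n\subseteq\mathcal X$ be given sets, and let $u,\beta\in(0,1/2)$. There is an $\varepsilon$-DP algorithm that uses $O(\log(n/(u\beta))/(u\varepsilon))$ samples and outputs a list $I$ of fixed length $O(1/u)$. For each fixed $i$, with probability at least $1-\beta$,*
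$$P\Big(U_i\setminus\bigcup_{j\in I}U_j\Big)\le u.$$
*Given the sets that contain each sample, the time is $O(n+1/u)$ per sample.*

*Proof.* Let $u_h=(11/12)^h$. We run stages $h=1,2,\dots$, ending with the first $h$ for which $u_h\le u$.

Stage $h$ takes a fresh block and retains each of its samples independently with probability $\varepsilon/3$. Call the retained multiset $S$. The block size is chosen so that $m=\mathbb E|S|=\Theta(\log(n/(u\beta))/u_h)$, with a large enough constant. The stage then makes $\lceil17/u_h\rceil$ picks. Each pick is an index $j$ drawn with probability proportional to $2^{c_j}$. Here $c_j$ counts the points of $S$ that lie in $U_j$ and in no set picked so far, in any stage.

The bounds on the sample size and on $|I|$ are geometric sums. For the time bound, we update the counts once for each point, when it becomes covered.

*Privacy.* Let $\pi(o\mid S)$ be the probability that a stage makes the sequence of picks $o$, and let $U_o$ be the union of those sets. Adding a point $x$ to $S$ decreases no normalizing constant. It doubles at most one numerator, and does so only if $x\in U_o$. Hence
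$$\pi(o\mid S+x)\le2^{\mathbf 1[x\in U_o]}\,\pi(o\mid S).\tag{4}$$
Consider one entry of the block, and fix the multiset $S$ retained from the other entries. Whatever the value of that entry, the probability of $o$ lies between $(1-\varepsilon/3)\pi(o\mid S)$ and $(1+\varepsilon/3)\pi(o\mid S)$. The ratio of these bounds is at most $e^\varepsilon$. So each stage is $\varepsilon$-DP, and Fact 3 applies.

*Accuracy.* Let $V$ be the part of $U_i$ that is uncovered before stage $h$. By induction, $P(V)\le u_{h-1}$. We may assume $P(V)>u_h$. It then suffices to show that $P(U_o\mid V)\ge1/12$ with high probability.

Let $Y=|S\cap V|$ and $Y_o=|S\cap V\cap U_o|$. Except with probability $O(n/u_h)e^{-\Omega(u_hm)}$, we have $|S|\le2m$ and $Y\ge u_hm/2$, and every pick has a count within $u_hm/8$ of the largest count. On this event $Y_o\ge Y/2$. Otherwise $c_i>u_hm/4$ throughout the stage, and the picks would cover more than $17m/8>|S|$ points.

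We now pass from the sample to $P$. Condition on $Y$ and on the multiset $S_0$ of retained points outside $V$. The $Y$ points inside $V$ are then i.i.d. from $P(\cdot\mid V)$. By (4), $\pi(o\mid S)\le2^{Y_o}\pi(o\mid S_0)$. For any fixed $o$ with $P(U_o\mid V)<1/12$,
$$\mathbb E\big[\pi(o\mid S)\,\mathbf 1[Y_o\ge Y/2]\big]\le\pi(o\mid S_0)\,2^{-Y/2}\,\mathbb E4^{Y_o}\le\pi(o\mid S_0)\Big(\frac{5}{4\sqrt2}\Big)^{Y}.$$
Summing over all such $o$ gives at most $0.9^Y$.

Thus stage $h$ fails with probability $O(n/u_h)e^{-\Omega(u_hm)}$. By the choice of $m$, these probabilities sum to at most $\beta$. ∎

### 7.2 Binary search on the density

*Proof of Theorem 4.* Let $\mu_0=\frac{\omega}{4n}\sum_iH_i$ and $a_r=2^{2^{R-r}}$. Then $H_*\le a_0\mu_0$, $\ a_{r-1}=a_r^2$ and $a_R=2$.

For $r=1,\dots,R$, apply Lemma 8 on a fresh block to the sets
$$U_i=\{H_i>a_r\mu_{r-1}\},$$
with $u=\omega/(2R)$ and failure probability $\beta/R$. Call the resulting list $I_r$, and set $\mu_r=\max\{\mu_{r-1},\max_{j\in I_r}H_j\}$. Let $J$ be the concatenation of the lists $I_r$, and output $M=2\sum_{j\in J}H_j$. Privacy and the resource bounds follow from Lemma 8 and Fact 3.

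Let $E_r=\{H_*>a_r\mu_r\}$, so that $E_0$ is empty. A point of $E_r$ lies in the set $U_{i^*}$ of phase $r$. If it also lies in $U_j$ for some $j\in I_r$, then $\mu_r>a_r\mu_{r-1}$ there. In that case $H_*>a_r^2\mu_{r-1}$, and the point lies in $E_{r-1}$.

So if all phases succeed, then $P(E_r)\le P(E_{r-1})+u$ for every $r$, and $P(E_R)\le\omega/2$. Outside $E_R$ we have $H_*\le2\mu_R\le M+2\mu_0$. Therefore
$$\mathrm{leak}(M)\le P(E_R)+2\int\mu_0\le\omega. \qquad∎$$

## 8 Computing an Envelope from Logarithmically Many Samples

The binary search costs a power of $\log\log n$. We now remove this factor, at the price of a larger power of $1/\omega$.

**Theorem 5.** *Let $\omega,\beta\in(0,1/2)$. There is an $\varepsilon$-DP algorithm that outputs an envelope with $C=O(\omega^{-4})$ and $|J|=O(\omega^{-2})$, whose leak is at most $\omega$ with probability at least $1-\beta$. It uses $m=O(L/(\omega^7\varepsilon))$ samples and time $n\cdot\mathrm{poly}(m)$.*

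**Proof overview.** We repeatedly add a hypothesis that exceeds the current envelope on a part of the data where no rival is much larger. Only a bounded number of such additions is possible. Checking this condition against every rival would take quadratic time, so we first form a shortlist of about $\sqrt n$ hypotheses. The shortlist is never released. Membership in it is fractional, which keeps the sensitivity low.

### 8.1 The procedure

Decreasing $\omega$ by at most a factor of 2, assume that $1/\omega$ is an integer. Set
$$K=16/\omega,\quad\delta=K^{-2},\quad K'=8K^2,\quad C=128K^4,\quad\nu=\lceil\sqrt n\rceil .$$
Let $r=\lceil cK'L\rceil$ and $m=\lceil cK^7L/\varepsilon\rceil$ for a large constant $c$. Let the samples be $x_1,\dots,x_m$, with empirical distribution $\hat P$. For weights $v\in[0,1]^m$ and a set $A\subseteq\mathcal X$, write $v(A)=\frac1m\sum_lv_l\mathbf 1[x_l\in A]$.

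Independently of the data, draw a list $S$ of $r\nu$ uniformly random indices. Also draw $r$ partitions of $[n]$, each of which assigns every index independently and uniformly to one of $\nu$ groups. For a group $G$ and $j\in G$, define
$$\mathrm{lead}_G(j)=\max_v\Big[v(\mathcal X)-K\max_{i\in G\setminus\{j\}}v(H_i\ge H_j)\Big],$$
where an empty maximum is 0.

Set $\mathrm{mem}(j)=1$ for $j\in S$. For other $j$, let $\mathrm{mem}(j)$ be $\max_{G\ni j}(K\cdot\mathrm{lead}_G(j)-1)$, clipped to $[0,1]$.

For a list $J$, let $M_J=C\sum_{j\in J}H_j$, and define
$$\mathrm{val}_J(j)=\max_v\Big[v(H_j>M_J)-2K'\max_{i\in[n]}\mathrm{mem}(i)\,v(H_i>CH_j)\Big],$$
$$\mathrm{score}_J(j)=\big(\mathrm{val}_J(j)-2(1-\mathrm{mem}(j))\big)_+ .$$
Since $\mathrm{val}_J(j)\le1$, a positive score implies $\mathrm{mem}(j)>1/2$. Scores do not increase as $J$ grows.

Start with $J$ empty. In each of $K'$ rounds, append an index chosen by the exponential mechanism with scores $\mathrm{score}_J$, sensitivity bound $\Delta=5KK'/m$ and privacy parameter $\varepsilon/K'$. Output $M_J$.

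### 8.2 Privacy and running time

Suppose one sample changes. Setting its weight to 0 lowers the first term of either maximand by at most $1/m$, and it does not raise the subtracted term. So $\mathrm{lead}_G(j)$ changes by at most $1/m$, and $\mathrm{mem}(j)$ changes by at most $K/m$. Each score therefore changes by at most $(1+2K'K+2K)/m\le\Delta$. By Facts 1 and 2, the procedure is $\varepsilon$-DP.

To bound the time, take any $K+1$ members of a group $G$. For each of them, $\mathrm{lead}_G(j)$ is at most the $\hat P$-mass of the set where $H_j$ strictly exceeds the other $K$. These sets are disjoint. So in time $O(Km)$ we find a member with $\mathrm{lead}_G(j)\le1/(K+1)$, and $G$ contributes nothing to its membership. Discarding such members one at a time leaves at most $K$ per group, and only their leads need to be computed. In particular, at most $r\nu(K+1)$ indices have positive membership. The other indices have score 0 and are irrelevant as rivals.

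Each lead or value is a linear program with $m+1$ variables, box constraints, and one further constraint per rival. Its coefficients are rationals of $\mathrm{poly}(m)$ bits. The ellipsoid method solves it exactly with $\mathrm{poly}(m)$ calls to a separation oracle and $\mathrm{poly}(m)$ further work [GLS88]. Each call scans the rivals. The leads thus cost $rKn\cdot\mathrm{poly}(m)$ in total, and the values cost $K'(r\nu(K+1))^2\,\mathrm{poly}(m)$. Both are $n\cdot\mathrm{poly}(m)$.

### 8.3 Accuracy

**Lemma 9.** *With probability at least $1-\beta/4$, the final list $J$ satisfies $\max_j\mathrm{score}_J(j)\le\delta/2$.*

*Proof.* Let $j_t$ be the pick in round $t$, and let $J_t$ be the list before that round. Let $\mathcal T$ be the set of rounds with $\mathrm{score}_{J_t}(j_t)>0$. The picks in these rounds have membership above $1/2$, and $|\mathcal T|\le K'$. So for $t\in\mathcal T$, the subtracted term in $\mathrm{val}_{J_t}(j_t)$ is at least $\sum_{t'\in\mathcal T}v(H_{j_{t'}}>CH_{j_t})$. It follows that $\mathrm{score}_{J_t}(j_t)\le\hat P(A_t)$, where
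$$A_t=\big\{H_{j_t}>M_{J_t}\text{ and }H_{j_{t'}}\le CH_{j_t}\text{ for all }t'\in\mathcal T\big\}.$$
These sets are disjoint: if $t<t'$, then $H_{j_{t'}}>M_{J_{t'}}\ge CH_{j_t}$ on $A_{t'}$. Hence the picked scores sum to at most 1, and fewer than $4/\delta=K'/2$ of them exceed $\delta/4$.

Call a round *accurate* if its pick is within $\delta/4$ of the best score. By Fact 2 and the choice of $m$, each round is inaccurate with probability at most $\beta/8$. By Markov's inequality, fewer than $K'/2$ rounds are inaccurate, except with probability $\beta/4$. In that case some accurate round picks a score of at most $\delta/4$. All scores are at most $\delta/2$ in that round, and they remain so afterward. ∎

**Lemma 10.** *With probability at least $1-\beta/2$, every list $J$ of length $K'$ with $\mathrm{leak}(M_J)>\omega$ satisfies $\max_j\mathrm{score}_J(j)\ge3\delta/4$.*

*Proof.* Fix such a list. Put
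$$o=(\min\{P,H_*\}-M_J)_+,\qquad o_i=o\cdot\mathbf 1[H_i\ge H_*].$$
Then $o_i\le\min\{P,H_i\}$, and $o_i$ vanishes outside $\{H_i>M_J\}$. Call $i$ *helpful* if $\int o_i\ge2\delta$. The index $i^*$ is helpful, since $\int o>\omega$.

Define the weights $v_l=o(x_l)/P(x_l)$ and $v^i_l=o_i(x_l)/P(x_l)$, which lie in $[0,1]$. For all $i$ and $i'$,
$$\mathbb E\,v^i(H_{i'}>CH_i)\le\int_{H_{i'}>CH_i}H_i\le1/C.$$
By multiplicative Chernoff bounds, except with probability $O(n^2)e^{-m/(8C)}$, both of the following hold.

- For every helpful $i$, we have $v^i(H_i>M_J)\ge\delta$, and $v^i(H_{i'}>CH_i)\le2/C$ for all $i'$.
- We have $v(\mathcal X)\ge\omega/2$, and $v(H_i\ge H_*)\le4\delta$ for every $i$ that is not helpful.

By the first item, every helpful $i$ has $\mathrm{val}_J(i)\ge\delta-4K'/C=3\delta/4$. It remains to find a helpful index with membership 1.

If at least $\nu/2$ indices are helpful, then $S$ contains one, except with probability $e^{-r\nu^2/(2n)}\le e^{-r/2}$.

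Otherwise, each partition separates $i^*$ from all other helpful indices with probability at least $1/2$. Except with probability $2^{-r}$, some partition does so. Let $G$ be the group of $i^*$ in that partition. By the second item,
$$\mathrm{lead}_G(i^*)\ge\omega/2-4K\delta=4/K,$$
so $\mathrm{mem}(i^*)=1$.

A union bound over the $n^{K'}$ lists gives failure probability at most $n^{K'}\big(O(n^2)e^{-m/(8C)}+e^{-r/2}\big)$. This is at most $\beta/2$ when $c$ is large. ∎

When the conclusions of Lemmas 9 and 10 both hold, the output has leak at most $\omega$. This proves Theorem 5 and completes the proof of Theorem 2.
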